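# Multiplicative bias correction for asymmetric kernel density estimators: a short proof of the bias and variance formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the bias and variance formulas of Igarashi and Kakizawa (2018) for the multiplicatively corrected asymmetric kernel density estimator (KDE) on $[0,\infty)$. We show that the estimator is close in mean square to an average of independent variables, and read both formulas off that average. The argument is uniform on a compact interval $[0,c_U]$, so interior and boundary points are treated together. The density is assumed to be smooth, and positive on a slightly larger interval. We keep the original moment and height conditions on the kernel, weaken the tail condition, and sharpen the variance remainder. The original bias statement needs one correction. Its interior remainder requires a kernel bound that was listed only for the variance, and we show that the statement is false without it.

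*Keywords:* asymmetric kernel; multiplicative bias correction; Hoeffding projection; twicing.

## 1. Introduction

The classical KDE is generally inconsistent at an endpoint of the support. For data on $\mathcal S=[0,\infty)$, one remedy is to use a kernel $K(\cdot;x,\beta)$ that is itself a density on $\mathcal S$, such as the gamma kernel of Chen (2000). Let $X_1,\dots,X_n$ be independent with density $f$. The asymmetric KDE and its multiplicative correction are

$$
\widetilde f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),\qquad
\widetilde f_{\beta,JLN}(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta)\,\frac{\widetilde f_\beta(x)+\epsilon}{\widetilde f_\beta(X_i)+\epsilon}. \tag{1}
$$

The correction is due to Jones, Linton and Nielsen (1995). The version with a small $\epsilon>0$ is that of Igarashi and Kakizawa (2018), hereafter IK. Their main results, Propositions 1 and 2, show that it reduces the smoothing bias from order $\beta$ to order $\beta^2$, and multiplies the interior variance by

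$$\lambda(1/2)=4-4\sqrt{2/3}+1/\sqrt2 .$$

### 1.1. Earlier arguments

IK expand the ratio in (1) about $f(x)/f(X_i)$, up to fourth order. They split the bias into five terms, and the variance into four by the laws of total variance and covariance. Each term is evaluated in the interior and again near the boundary. The remainders and the integrals of powers of $1/f$ are deferred to a separate supplement.

Several ideas used below come from related settings. For a symmetric kernel on the line, Jones et al. (1995) found that the variance is governed by the twicing kernel $2K-K*K$. Jones et al. (1999) explain the bias by replacing the pilot estimator with its mean. Hengartner et al. (2009, Section 5.1) expand the corresponding ratio in regression about that mean. Delyon and Portier (2016, Section 6.1), who credit Vial, extract a degenerate U-statistic from a sum with a KDE in the denominator; this is the projection method of Hoeffding (1948). These last two expansions have remainders bounded in probability, which does not determine a bias or a variance. To control moments, we combine $\epsilon$ with an exponential inequality, as IK do following Chen et al. (2009).

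### 1.2. Overview of the paper

The proof has a single probabilistic step, Lemma A.1, which replaces (1) by an average of independent variables. Three things keep it short. First, we center at the mean of the pilot, so a first-order expansion suffices. Second, the error is bounded in $L^2$ at a rate that serves for both the bias and the variance. Third, all bounds are written in terms of the local width $\sqrt{\beta(x+\beta)}$, so no interior/boundary split is needed.

Section 2 gives the assumptions and the main results. Section 3 discusses two of the assumptions, and the Appendix proves the propositions. The extensions to product and beta kernels in Sections 4 and 5 of IK are not treated.

**Notation.** Fix $c_U>0$. Unless stated otherwise, limits are taken as $n\to\infty$, estimates are uniform in $x\in[0,c_U]$, and integrals are over $\mathcal S$. We write $a\lesssim b$ for $a=O(b)$, and call a quantity *negligible* if it is $O(n^{-N})$ for every $N$. The variable $X$ has density $f$, and $\|Y\|_2=(EY^2)^{1/2}$. Put

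$$
k_s(t)=K(t;s,\beta),\qquad k_x^{[2]}(t)=\int k_x(s)k_s(t)\,ds,\qquad
m_j(s)=\int(t-s)^jk_s(t)\,dt,\qquad h_s=\sqrt{\beta(s+\beta)}.
$$

## 2. JLN-type bias correction

### 2.1. Assumptions

**A1.** $K(t;s,\beta)=\beta^{-1}p_K(t/\beta;s/\beta)$, where $p_K(\cdot;y)$ is a density on $\mathcal S$ that does not depend on $\beta$. Its raw moments satisfy $\mu_1'(y)=y+\zeta_{1,1}$ and $\mu_j'(y)\lesssim(1+y)^j$ for $j=2,3,4,6$ and $y\in\mathcal S$.

**A2.** (i) As $\beta\to0$, uniformly in $s\ge1$,

$$
\begin{aligned}
m_2(s)&=\beta\zeta_{1,2}s+\beta^2\zeta_{2,2}+O(\beta^3/(s+\beta)), & m_3(s)&=\beta^2\zeta_{2,3}s+O(\beta^3),\\
m_4(s)&=\beta^2\zeta_{2,4}s^2+O(\beta^3(s+\beta)), & m_6(s)&=O(\beta^3(s+\beta)^3).
\end{aligned}\tag{2}
$$

(ii.1) $k_s(t)\lesssim\beta^{-1}$ for $s,t\in\mathcal S$.

(ii.2) $k_s(t)\lesssim(\beta s)^{-1/2}$ for $s>0$ and $t\in\mathcal S$.

(iii, iv) For each fixed $x\in(0,c_U]$, as $\beta\to0$,

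$$
\sqrt{\beta x}\,\Big(\int k_x^2,\ \int k_xk_x^{[2]},\ \int (k_x^{[2]})^2\Big)\to
\Big(\frac1{2\sqrt\pi},\ \frac1{\sqrt{6\pi}},\ \frac1{2\sqrt{2\pi}}\Big).
$$

**A3.** $f\in C^4(\mathcal S)$, and $f,f',\dots,f^{(4)}$ are bounded.

**A4.** For some $R>c_U$, we have $\inf_{[0,R]}f>0$ and $\sup_{x\le c_U}\int_R^\infty k_x=O(\beta^N)$ for every $N$.

**A5.** $\beta\propto n^{-\iota_1}$ with $\iota_1\in(0,1)$.

Each assumption follows from the one with the same number in IK. In particular, IK impose the tail bound of A4 on $\int_R^\infty(1+s^2)k_x(s)f(s)^{-\bar\ell}\,ds$, which is stronger because $f$ is bounded. Their A3(ii) and A4(ii) are not needed. Throughout, $\epsilon\propto\beta^{\iota_2}$ with $\iota_2\ge1$.

We record three elementary consequences of the assumptions.

*Moments.* By A1, the estimate for $m_j$ in (2), divided by $\beta^j$, is a statement about $y=s/\beta$ alone. One small value of $\beta$ gives it for all large $y$, and A1 gives it for bounded $y$. So (2) holds for all $s\in\mathcal S$. Define

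$$r(y)=\mu_2'(y)-y^2-(2\zeta_{1,1}+\zeta_{1,2})y-\zeta_{2,2},$$

so that the remainder in $m_2(s)$ is $\beta^2r(s/\beta)$. By (2) and Hölder's inequality,

$$
|r(y)|\lesssim\frac1{1+y},\qquad \int|t-s|^jk_s(t)\,dt\lesssim h_s^j\quad(0\le j\le6). \tag{3}
$$

*Widths and heights.* We have $|h_s-h_x|\le\beta|s-x|/h_x$ and $h_s,h_x\ge\beta$. Hence both $h_s/h_x$ and $h_x/h_s$ are at most $1+|s-x|/h_x$, and (3) gives

$$
\int k_x(s)h_s^j\,ds\lesssim h_x^j\qquad(|j|\le2,\ x\in\mathcal S). \tag{4}
$$

Set $M_s=1/h_s$ when both parts of A2(ii) are assumed, and $M_s=1/\beta$ when only A2(ii.1) is assumed. In either case $M_x\gtrsim1$, and

$$
k_s(t)\lesssim M_s\le1/\beta,\qquad\int k_x(s)M_s^j\,ds\lesssim M_x^j\quad(j=1,2). \tag{5}
$$

*Smoothing.* Let $j\in\{0,2,4\}$, and let $\varphi\in C^j(\mathcal S)$ be a fixed function with $\varphi^{(j)}$ bounded. For every $\delta>0$, uniform continuity on $[0,R+1]$ bounds the Taylor remainder at $s\in[0,R]$ by $\delta|t-s|^j+C_\delta|t-s|^6$. Thus (3) gives

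$$
\int k_s\varphi=\sum_{i=0}^j\frac{\varphi^{(i)}(s)}{i!}m_i(s)+o(\beta^{j/2})\quad\text{uniformly in }s\in[0,R]. \tag{6}
$$

Write $g(s)=E[\widetilde f_\beta(s)]+\epsilon$ and

$$
\gamma_1(s;f)=\zeta_{1,1}f'(s)+\frac{\zeta_{1,2}}2sf''(s),\qquad
\gamma_2(s;f)=\frac{\zeta_{2,2}}2f''(s)+\frac{\zeta_{2,3}}6sf^{(3)}(s)+\frac{\zeta_{2,4}}{24}s^2f^{(4)}(s).
$$

By (2) and (6), uniformly on $[0,R]$,

$$
g(s)=f(s)+\epsilon+\beta\gamma_1(s;f)+\beta^2\Big\{\gamma_2(s;f)+\frac12r(s/\beta)f''(s)\Big\}+o(\beta^2). \tag{7}
$$

In particular, $g=f+O(\beta)$ on $[0,R]$. For large $n$, therefore, $g\ge2c_0$ on $[0,R]$ for some constant $c_0>0$. Also $0<g\lesssim1$ on all of $\mathcal S$.

### 2.2. Main results

#### 2.2.1. Bias and variance approximations

Define

$$
B_{JLN}(x;f)=-f(x)\,\gamma_1\Big(x;\frac{\gamma_1(\cdot;f)}{f}\Big),\qquad
\Lambda(y)=r(y)-\int r(u)p_K(u;y)\,du,
$$

$$
I(\kappa;f)=\zeta_{1,1}^2\frac{f'(0)^2}{f(0)}+\Big\{\mu_2'(\kappa)-\frac{\kappa^2}2-\frac12\int\mu_2'(u)p_K(u;\kappa)\,du\Big\}f''(0),
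$$

$$
J(y)=\int\Big\{2p_K(u;y)-\int p_K(z;y)p_K(u;z)\,dz\Big\}^2du.
$$

Expanding the square gives $J=4J_1-4J_2+J_3$ in the notation of IK. Below, $\eta\in[0,1)$, $c_L\in(0,c_U)$ and $\kappa\ge0$ are arbitrary constants.

**Proposition 1.** *Assume A1, A2(i, ii.1), A3–A5 and $\iota_2>1$. Then $|\Lambda(y)|\lesssim(1+y)^{-1}$ and, uniformly in $x\in[0,c_U]$,*

$$
Bias[\widetilde f_{\beta,JLN}(x)]=\beta^2\Big\{B_{JLN}(x;f)+\frac12f''(0)\Lambda(x/\beta)\Big\}+o(\beta^2)+O(M_x/n). \tag{8}
$$

*In particular, with A2(ii.2) also assumed for the first line,*

$$
Bias[\widetilde f_{\beta,JLN}(x)]=
\begin{cases}
\beta^2B_{JLN}(x;f)+o(\beta^2)+O(n^{-1}(\beta x)^{-1/2}), & x\in[c_L\beta^\eta,c_U],\\
\beta^2I(\kappa;f)+o(\beta^2)+O(n^{-1}\beta^{-1}), & x=\beta\kappa.
\end{cases}\tag{9}
$$

*If $r\equiv0$, as under A2(i$^\sharp$) of IK, then $I(\kappa;f)=B_{JLN}(0;f)=B_{JLN}(\beta\kappa;f)+O(\beta)$.*

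**Proposition 2.** *Assume A1–A5 and $\iota_2\ge1$. Then, uniformly in $x\in[0,c_U]$,*

$$
V[\widetilde f_{\beta,JLN}(x)]=\frac{J(x/\beta)f(x)}{n\beta}+O\big(n^{-1}+(nh_x)^{-3/2}\big)\lesssim\frac1{nh_x}. \tag{10}
$$

*In particular,*

$$
V[\widetilde f_{\beta,JLN}(x)]=
\begin{cases}
n^{-1}\beta^{-1/2}\lambda(1/2)\dfrac{f(x)}{2\sqrt{\pi x}}+o(n^{-1}(\beta x)^{-1/2}), & x\in[c_L\beta^\eta,c_U],\\[2mm]
n^{-1}\beta^{-1}J(\kappa)f(0)+o(n^{-1}\beta^{-1}), & x=\beta\kappa.
\end{cases}\tag{11}
$$

**Remark 1.** Formulas (9) and (11) give Propositions 1 and 2 of IK, with the necessary addition of A2(ii.2) discussed in Section 3.1. Their version of (11) has an extra $O(\beta^5)$ term, and its first line is restricted to $\eta<1/4$.

#### 2.2.2. MISE

Under A1–A5 with $\iota_2>1$, the mean integrated squared error (MISE) over $[0,w]$, for fixed $w\in(0,c_U]$, is

$$
\beta^4\int_0^wB_{JLN}^2(x;f)\,dx+\frac{\lambda(1/2)}{n\beta^{1/2}}\int_0^w\frac{f(x)}{2\sqrt{\pi x}}\,dx+o(\beta^4+n^{-1}\beta^{-1/2}).
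$$

**Proof.** For the squared bias, use (8) together with $\int_0^w\Lambda^2(x/\beta)\,dx=O(\beta)$ and

$$\int_0^w(nh_x)^{-2}dx=n^{-2}\beta^{-1}\log(1+w/\beta)=o(n^{-1}\beta^{-1/2}).$$

For the variance, (10) gives $n\beta^{1/2}V[\widetilde f_{\beta,JLN}(x)]\lesssim x^{-1/2}$, so (11) can be integrated by dominated convergence. □

## 3. Discussion

### 3.1. Assumption A2(ii.2) cannot be omitted

Proposition 1 of IK states the first line of (9) without listing A2(ii.2). All three of their kernel families satisfy this bound, so those applications are unaffected. The general statement does need it, because (1) evaluates the kernel on the diagonal.

Take $f(s)=e^{-s}$, the gamma kernel $p_K(u;y)=u^ye^{-u}/\Gamma(y+1)$, $\beta=n^{-1/2}$, $\epsilon=\beta^2$ and $x=c_U$. This example satisfies all the assumptions of IK. Now replace $p_K(u;y)$ by $p_K(u;y)+1\{u=y\}$. No integral changes, so every assumption except A2(ii.2) still holds.

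Almost surely, the only effect on $\widetilde f_{\beta,JLN}(x)$ is that each denominator increases by $1/(n\beta)$, so the estimator decreases. Consider the event $G$ in the proof of Lemma A.1, whose probability tends to one. On $G$, the denominators are bounded above and $\widetilde f_\beta(x)$ is bounded away from zero. The mean therefore decreases by at least a constant times $1/(n\beta)=n^{-1/2}$. If the first line of (9) held for both kernels, the two means would differ by $O(n^{-3/4})$, a contradiction.

### 3.2. The tail of the density

The tail bound in A4 concerns the kernel alone. For the gamma kernel it holds for every $R>c_U$. Indeed, for small fixed $\theta>0$, Markov's inequality gives the exponentially small bound $\int_R^\infty k_x\le e^{-\theta R/\beta}(1-\theta)^{-c_U/\beta-1}$. The results therefore cover the gamma kernel with a half-normal density, which is case E in the simulations of IK. In that case the integral in their A4(i.2) is infinite.

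## Appendix

Write $T=\widetilde f_{\beta,JLN}(x)$ and $v=M_x/n$, so that $n^{-1}\lesssim v\le(n\beta)^{-1}\to0$. Define

$$
\omega(s)=1_{[0,R]}(s)\,k_x(s)\frac{g(x)}{g(s)},\qquad
H(s,t)=\omega(s)\Big\{\frac{k_x(t)+\epsilon}{g(x)}-\frac{k_s(t)+\epsilon}{g(s)}\Big\},
$$

$$
\bar H(t)=E[H(X,t)],\qquad \psi=\omega+\bar H.
$$

Both fractions in braces are positive and have mean one at $t=X$. Together with (5), this gives

$$
EH(s,X)=0,\quad E|H(s,X)|\lesssim k_x(s),\quad |H(s,t)|\lesssim k_x(s)(M_x+M_s),\quad|\bar H|+|\psi|\lesssim M_x. \tag{A.1}
$$

In particular, $E\psi(X)=\int\omega f=O(1)$.

We use two standard facts. Let $Y_j$ be independent and centered, with $|Y_j|\le B$ and $\sigma^2=\sum EY_j^2$. Then

$$
\Pr\Big(\Big|\sum Y_j\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big),\qquad
E\Big(\sum Y_j\Big)^4\le3\sigma^4+B^2\sigma^2.
$$

The first is Bernstein's inequality (Boucheron et al. (2013, Chapter 2)). The second follows by expanding the power.

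**Lemma A.1.** *Assume A1, A2(i, ii.1), A3–A5 and $\iota_2\ge1$. Then*

$$\Big\|T-\frac1n\sum_{i=1}^n\psi(X_i)\Big\|_2\lesssim v .$$

**Proof.** *Linearizing the ratio.* Let $\Delta(s)=\widetilde f_\beta(s)+\epsilon-g(s)$. This is an average of $n$ independent centered variables whose absolute values and variances are $O(M_s)$. Conditioning on $X_i=s$ replaces one of them by a constant of size $O(M_s)$. Since $M_s/n\le(n\beta)^{-1}\to0$, the two facts give, for some $c>0$ and all $s\in\mathcal S$,

$$
\Pr(|\Delta(s)|>c_0)\le2e^{-cn\beta},\qquad E\Delta^4(s)\lesssim(M_s/n)^2, \tag{A.2}
$$

both unconditionally and given $X_i=s$. Let $G$ be the event that $|\Delta|\le c_0$ at each of $x,X_1,\dots,X_n$. By the union bound and A5, $\Pr(G^c)$ is negligible.

Put $Z=\Delta/g$ and

$$
T_R=\frac1n\sum_i\omega(X_i)\frac{1+Z(x)}{1+Z(X_i)},\qquad
W=\frac1n\sum_i\omega(X_i)\{1+Z(x)-Z(X_i)\}.
$$

Thus $T_R$ consists of the terms of $T$ with $X_i\le R$. Every ratio in (1) is $O((\beta\epsilon)^{-1})$, so

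$$\|T-T_R\|_2^2\lesssim\beta^{-3}\epsilon^{-2}\int_R^\infty k_x,$$

which is negligible by A4. Also $|T_R|+|W|\lesssim\beta^{-2}\epsilon^{-1}$, so $\|(T_R-W)1_{G^c}\|_2$ is negligible.

On $G$, we have $n^{-1}\sum_ik_x(X_i)\lesssim1$, and $|Z(X_i)|\le1/2$ whenever $X_i\le R$. For $|b|\le1/2$,

$$
\Big|\frac{1+a}{1+b}-(1+a-b)\Big|=\frac{|b(b-a)|}{1+b}\le3(a^2+b^2).
$$

The Cauchy–Schwarz inequality with weights $k_x(X_i)/n$ now gives

$$
(T_R-W)^21_G\lesssim\Delta^4(x)+\frac1n\sum_ik_x(X_i)\Delta^4(X_i).
$$

By (A.2) and (5), the right side has mean $\lesssim v^2+n^{-2}\int k_x(s)M_s^2\,ds\lesssim v^2$. Hence $\|T-W\|_2\lesssim v$.

*Projecting.* Since $\omega(s)\{Z(x)-Z(s)\}=n^{-1}\sum_jH(s,X_j)$, we have

$$
W-\frac1n\sum_i\psi(X_i)=\frac1{n^2}\sum_{i,j}H_{ij},\qquad H_{ij}=H(X_i,X_j)-\bar H(X_j).
$$

For $i\ne j$, the variable $H_{ij}$ has mean zero given $X_i$ and also given $X_j$. So it is orthogonal to every other off-diagonal term except possibly $H_{ji}$. The diagonal terms are independent of one another. By (A.1) and (5),

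$$
\begin{aligned}
EH_{12}^2&\lesssim M_x^2+\int k_x^2(s)(M_x+M_s)\,ds\lesssim M_x^2,\\
E|H_{11}|&\lesssim M_x+\int k_x(s)(M_x+M_s)\,ds\lesssim M_x,\\
EH_{11}^2&\lesssim M_x^2+\int k_x^2(s)(M_x+M_s)^2\,ds\lesssim M_x^3.
\end{aligned}
$$

Therefore

$$
\Big\|\frac1{n^2}\sum_{i,j}H_{ij}\Big\|_2^2\lesssim\frac{EH_{12}^2+(EH_{11})^2}{n^2}+\frac{EH_{11}^2}{n^3}\lesssim v^2+v^3\lesssim v^2.\qquad\square
$$

**Proof of Proposition 1.** For a function $\varphi$ on $[0,R]$, put $D\varphi=\int_0^Rk_x\varphi-\varphi(x)$. Since $E\psi(X)=\int\omega f$, Lemma A.1 gives

$$
Bias[T]=g(x)\,D(f/g)+O(v). \tag{A.3}
$$

Clearly $|D\varphi|\le2\sup|\varphi|$, and $D1$ is negligible by A4. A fixed $\varphi\in C^j[0,R]$ has a compactly supported $C^j$ extension to $\mathcal S$. So A4 and (6) give

$$
D\varphi=o(1)\ \text{ for }\varphi\in C[0,R],\qquad
D\varphi=\beta\gamma_1(x;\varphi)+o(\beta)\ \text{ for }\varphi\in C^2[0,R].
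$$

Abbreviate $\gamma_j=\gamma_j(\cdot;f)$. Inverting (7) and using $\epsilon=o(\beta)$, we obtain, uniformly on $[0,R]$,

$$
\frac fg=1-\frac\epsilon f-\beta\frac{\gamma_1}f+\beta^2\Big(\frac{\gamma_1^2}{f^2}-\frac{\gamma_2}f\Big)-\beta^2\frac{f''(0)}{2f(0)}\,r(\cdot/\beta)+o(\beta^2).
$$

Here the Lipschitz function $f''/f$ has been replaced by its value at $0$. This costs $O(\beta^3)$, because $s|r(s/\beta)|\lesssim\beta$.

Apply $D$ term by term. The functions $1/f$ and $\gamma_1/f$ are $C^2$, and the function in parentheses is continuous. By A1 and A4, $D\{r(\cdot/\beta)\}$ equals $-\Lambda(x/\beta)$ up to a negligible term. Hence

$$
D(f/g)=-\beta^2\gamma_1(x;\gamma_1/f)+\beta^2\frac{f''(0)}{2f(0)}\Lambda(x/\beta)+o(\beta^2).
$$

Since $|r(s/\beta)|\lesssim\beta^2/h_s^2$, (4) gives $|\Lambda(x/\beta)|\lesssim\beta^2/h_x^2=(1+x/\beta)^{-1}$. Thus $g(x)\Lambda(x/\beta)=f(0)\Lambda(x/\beta)+O(\beta)$. Together with $g(x)=f(x)+O(\beta)$ and (A.3), this proves (8).

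On $[c_L\beta^\eta,c_U]$ we have $\Lambda(x/\beta)\to0$ uniformly, and $M_x\le(\beta x)^{-1/2}$ under A2(ii.2). This gives the first line of (9).

For the second line, put $\alpha=2\zeta_{1,1}+\zeta_{1,2}$. The definitions give

$$
B_{JLN}(x;f)=\zeta_{1,1}^2\frac{f'(0)^2}{f(0)}-\frac{\alpha\zeta_{1,1}}2f''(0)+O(x),
$$

$$
\Lambda(\kappa)=2\mu_2'(\kappa)-\kappa^2-\int\mu_2'(u)p_K(u;\kappa)\,du+\alpha\zeta_{1,1}.
$$

So $B_{JLN}(0;f)+\frac12f''(0)\Lambda(\kappa)=I(\kappa;f)$. This proves the second line of (9) and the assertion for $r\equiv0$. □

**Proof of Proposition 2.** Now $M_x=1/h_x$. We compare $\psi$ with the twicing kernel $L=2k_x-k_x^{[2]}$. By (5), $|L|\lesssim1/h_x$, and clearly $\int|L|\le3$. A change of variables then gives

$$\int L^2=\beta^{-1}J(x/\beta)\lesssim1/h_x.$$

Written out,

$$
\psi(t)=b_1(t)k_x(t)+\int k_x(s)\big[b_2(s)\{k_x(t)+\epsilon\}-b_3(s)\{k_s(t)+\epsilon\}\big]ds,
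$$

where $b_1,b_2,b_3$ equal $g(x)/g$, $f/g$ and $g(x)f/g^2$ on $[0,R]$ and vanish elsewhere. Replacing each $b_j$ by $1$ turns $\psi$ into $L$.

Moreover, $|b_j(s)-1|\lesssim\beta+|s-x|$ on $\mathcal S$. On $[0,R]$, this holds because $g=f+O(\beta)$ and $f$ is Lipschitz. Beyond $R$, it holds because $s-x\ge R-c_U$. Since $E\{k_s(X)+\epsilon\}=g(s)\lesssim1$, (3) gives

$$
E|\psi(X)-L(X)|\lesssim\int k_x(s)(\beta+|s-x|)\,ds\lesssim h_x.
$$

By the triangle inequality, (3) and (4),

$$
\int|t-x|\,|L(t)|\,dt\lesssim\int k_x(s)(|s-x|+h_s)\,ds\lesssim h_x.
$$

As $|\psi|+|L|\lesssim1/h_x$, these two bounds yield

$$
\Big|E\psi^2(X)-f(x)\int L^2\Big|\le E|\psi^2(X)-L^2(X)|+\int L^2(t)|f(t)-f(x)|\,dt\lesssim1.
$$

Since $E\psi(X)=O(1)$, it follows that

$$
V\Big[\frac1n\sum_i\psi(X_i)\Big]=\frac{J(x/\beta)f(x)}{n\beta}+O(n^{-1})\lesssim v.
$$

By Lemma A.1 and the Cauchy–Schwarz inequality, $V[T]$ differs from this by $O(v^{3/2})$. This proves (10), whose remainder is $o(1/(nh_x))$ uniformly.

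Setting $x=\beta\kappa$ gives the second line of (11). Finally, $\sqrt{\beta x}\int L^2=\sqrt y\,J(y)$ with $y=x/\beta$. So A2(iii, iv) at the single point $x=c_U$ shows that

$$
\lim_{y\to\infty}\sqrt y\,J(y)=\frac4{2\sqrt\pi}-\frac4{\sqrt{6\pi}}+\frac1{2\sqrt{2\pi}}=\frac{\lambda(1/2)}{2\sqrt\pi}.
$$

Since $x/\beta\to\infty$ uniformly on $[c_L\beta^\eta,c_U]$, the first line of (11) follows. □
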